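\documentclass[]{article}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\tree}{\mathcal{T}}
\newcommand{\nodes}{\mathcal{N}}
\newcommand{\items}{\mathcal{G}}
\newcommand{\leaves}{\mathcal{L}}
\newcommand{\sz}{\operatorname{sz}}

\title{\bfseries Multilevel Fair Allocation with Additive Preferences:\\
Pareto Optimality with Envy Logarithmic in the Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible goods in a tree-structured hierarchy whose leaves have additive utilities. A node envies a sibling if its leaves could obtain a Pareto improvement by sharing the sibling's bundle, adjusted for weights. We prove that every hierarchy of height $h$, with arbitrary weights, admits a fractionally Pareto optimal allocation in which any envy between siblings disappears once $\min\{6h, O(\log(h+1))\}$ goods are removed. This number is independent of the numbers of agents and goods, whereas earlier group fairness guarantees compatible with efficiency need one good per member. The theorem extends to chores and to mixed items. We also show that the classical guarantee of one good is lost at height two: fractional Pareto optimality and envy-freeness up to one good inside each group can force an envy of linearly many goods between two groups. Finally, if the envious node may also add copies of goods to its own bundle, the same bound is achieved in polynomial time. This weaker guarantee extends, with a constant-factor loss, to all pairs of nodes in any fixed number of overlapping hierarchies, and its logarithmic growth is optimal for three hierarchies.
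\end{abstract}

\section{Introduction}

When indivisible goods are divided among agents with additive utilities, fairness and efficiency are compatible. Some allocation is both envy-free up to one good (EF1) and Pareto optimal \cite{CKMPSW}. This remains true for fractional Pareto optimality \cite{BKV} and for unequal entitlements \cite{CISZ}. Many recipients, however, belong to nested organizations, and each layer expects to be treated fairly. Lucet, Benabbou, Beynier and Maudet \cite{LBBM1} model this situation by a weighted tree. They reconcile fairness and efficiency at every node when the leaves have matroid-rank utilities, and ask what can be done for other utilities and for weighted envy. In this paper, we address this question for additive utilities.

Consider a charity that serves regions, which are divided into cities, which in turn run distribution centers. One could apply a classical rule directly to the centers, but the small errors that it tolerates add up. With two regions of a thousand centers and a thousand identical goods, it is EF1 and efficient to give one good to each center of the first region. One could instead proceed from the top down. Each region must then spread its bundle fairly among its centers, and centers of different regions may end up with goods that they would both like to exchange. The levels have to be handled together.

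We must also say when a group is envious. Following the literature on group fairness \cite{BTD,CFSV}, a node envies a sibling if its members could share the sibling's bundle, adjusted for weights, so that nobody loses and somebody gains. This requires no comparison of utilities between agents. We prove a stronger property, stated in the terms of \cite{LBBM1,LBBM2}: after a suitable change of the unit in which each leaf measures utility, the allocation maximizes utilitarian welfare at every node and is nearly envy-free for the optimistic estimate of other bundles. Example~\ref{ex:scale} shows that the change of units cannot be avoided.

\subsection{Related work}

For matroid-rank leaves, \cite{LBBM1} obtains utilitarian optimality together with unweighted EF1 at every node. A later paper by the same authors \cite{LBBM2} considers additive leaves and asks for completeness rather than efficiency. It defines pessimistic, agnostic and optimistic versions of weighted EF1, and shows that only the first can always be satisfied. Two-level models are studied in \cite{STZ,DFIMM}, with an emphasis on simultaneous envy guarantees.

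Efficiency and envy between groups are combined by Conitzer et al.\ \cite{CFSV}; see also \cite{AR}. Their guarantee covers all groups, but adds or removes one good for each member. To our knowledge, no bound independent of the group sizes was known to be compatible with Pareto optimality for general additive utilities, even with two levels.

Our proofs use several ideas from the monolevel setting. Certifying envy-freeness by prices is due to \cite{BKV}, and rounding a market equilibrium so that envy vanishes after adding and removing a good is due to \cite{BK}. Fixed-point proofs of fair and efficient allocations go back to \cite{Varian}, and welfare weights serve as the variables in \cite{CT,Mahara}. Truncated values are used to obtain EF1 in \cite{BLRT}, and cutoffs computed by a fixed point appear in \cite{PPAD}.

Our rounding follows the floating-variable method of Beck and Fiala \cite{BF,KLRTVV}. Grouping variables into blocks is Bohus's idea for permutations \cite{Bohus}, where it gives an error logarithmic in the number of variables; see \cite{BLRT} for a matroid version. We need an error that depends only on the height of the tree.

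\subsection{Contributions}

Throughout the paper, for a tree of height $h\ge 1$, we write
\[
\ell=\lceil\log_2(h+1)\rceil,\qquad c(h)=\min\{6h,\ 2208\,\ell\}.
\]
We have not optimized the constants. Section~\ref{sec:rounding} presents a rounding algorithm whose error is $O(\ell)$ on every subtree. Section~\ref{sec:main} proves the main result: for additive goods and arbitrary weights, some fractionally Pareto optimal allocation is weighted envy-free up to $c(h)$ goods between all siblings. For instance, twelve goods suffice with two levels. This is an existence result, based on a fixed point.

Section~\ref{sec:lower} shows that, with two levels and under fractional Pareto optimality, insisting on EF1 between the members of each group can make the envy between groups linear in their size. Section~\ref{sec:poly} gives a polynomial-time algorithm for a weaker notion, in which goods are both added and removed. It also applies to overlapping hierarchies, where we prove a matching logarithmic lower bound for three of them. Appendix~\ref{app:chores} extends the main result to chores and mixed items.

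\section{Model}\label{sec:model}

\noindent\textbf{Hierarchical structure.} A hierarchy is a rooted tree $\tree$ with node set $\nodes$, where $n=|\nodes|$. The root has depth $0$, and the height $h\geq 1$ is the largest depth. Each non-root node $j$ has a weight $w_j>0$. We write $\nodes_j$ for the nodes of the subtree rooted at $j$, $\leaves(j)$ for its leaves, and $\leaves$ for the set of all leaves. Nodes with the same parent are \emph{siblings}.

\medskip
\noindent\textbf{Allocations.} Let $\items$ be a set of $m$ indivisible items.

\begin{definition}[multilevel allocation]
A \emph{multilevel allocation} $\pi$ is a partition of $\items$ into bundles $\pi(x)$, $x\in\leaves$, extended to all nodes by $\pi(j)=\bigcup_{x\in\leaves(j)}\pi(x)$.
\end{definition}

A \emph{fractional allocation} is a nonnegative vector $y=(y_{xg})$ with $\sum_{x\in\leaves}y_{xg}=1$ for every $g$. We set $y_{jg}=\sum_{x\in\leaves(j)}y_{xg}$. We say that $\pi$ \emph{rounds} $y$ if $g\in\pi(x)$ implies $y_{xg}>0$.

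\medskip
\noindent\textbf{Utility model.} Each leaf $x$ has an additive utility $u_x$, extended linearly to fractional bundles. Except in the appendix, the items are goods: $u_x(g)\ge0$. We assume that every good is valued by some leaf, since the others can be assigned arbitrarily.

A \emph{rescaling} is a vector $\lambda\in\mathbb{R}_{>0}^{\leaves}$. For the rescaled utilities, the utility of node $j$ and its optimistic estimate of a bundle $S$, as defined in \cite{LBBM1,LBBM2}, are
\[
v^\lambda_j(\pi)=\sum_{x\in\leaves(j)}\lambda_xu_x(\pi(x)),
\qquad
\hat v^\lambda_j(S)=\sum_{g\in S}\ \max_{x\in\leaves(j)}\lambda_xu_x(g).
\]

\noindent\textbf{Efficiency criteria.}

\begin{definition}[fractional Pareto optimality]
An allocation $\pi$ is \emph{fractionally Pareto optimal} (fPO) if no fractional allocation gives every leaf at least as much utility as $\pi$ and some leaf strictly more.
\end{definition}

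A rescaling defines \emph{prices} $p_g=\max_{x\in\leaves}\lambda_xu_x(g)$, and we write $p(S)=\sum_{g\in S}p_g$. It \emph{supports} an allocation, fractional or not, if a leaf $x$ receives part of $g$ only when $\lambda_xu_x(g)=p_g$. A supported allocation maximizes $v^\lambda_j$ given $\pi(j)$ at every node $j$. It is thus \emph{multilevel utilitarian optimal} w.r.t.\ $v^\lambda$ in the sense of \cite{LBBM1}, and it satisfies
\begin{equation}\label{eq:prices}
v_j^\lambda(\pi)=p(\pi(j)),\qquad \hat v_j^\lambda(S)\le p(S)\quad\text{for all }S\subseteq\items.
\end{equation}
By linear programming duality, an allocation is fPO if and only if some rescaling supports it (see, e.g., \cite[Proposition~2.5]{MS}).

\medskip
\noindent\textbf{Fairness criteria.} Our first notion does not depend on the units of utility.

\begin{definition}[multilevel WEF$c$]\label{def:wefc}
An allocation $\pi$ is \emph{multilevel weighted envy-free up to $c$ goods} if, for all siblings $j,k$, there is a set $R\subseteq\pi(k)$ with $|R|\le c$ and the following property. No fractional division $(B_x)_{x\in\leaves(j)}$ of $\pi(k)\setminus R$ satisfies
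\[
\frac{u_x(B_x)}{w_k}\ \ge\ \frac{u_x(\pi(x))}{w_j}\qquad\text{for all }x\in\leaves(j),
\]
with at least one strict inequality.
\end{definition}

When $j$ is a leaf, this is the usual weighted envy-freeness up to $c$ goods. The second notion is the strongest of the three in \cite{LBBM2}, with $c$ goods in place of one.

\begin{definition}[M{[opt]}-WEF$c$ w.r.t.\ $v^\lambda$]\label{def:opt}
An allocation $\pi$ is \emph{M[opt]-WEF$c$ w.r.t.\ $v^\lambda$} if, for all siblings $j,k$, some $R\subseteq\pi(k)$ with $|R|\le c$ satisfies
\[
\frac{v^\lambda_j(\pi)}{w_j}\ \ge\ \frac{\hat v^\lambda_j(\pi(k)\setminus R)}{w_k}.
\]
\end{definition}

\begin{lemma}\label{lem:implies}
If $\pi$ is M[opt]-WEF$c$ w.r.t.\ $v^\lambda$ for some rescaling $\lambda$, then $\pi$ is multilevel WEF$c$.
\end{lemma}

\begin{proof}
Take $R$ as in Definition~\ref{def:opt}, and suppose that a division as in Definition~\ref{def:wefc} exists. Multiplying the inequality of leaf $x$ by $\lambda_x$ and summing gives $v^\lambda_j(\pi)/w_j<\sum_x\lambda_xu_x(B_x)/w_k\le\hat v^\lambda_j(\pi(k)\setminus R)/w_k$, a contradiction.
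\end{proof}

\begin{example}\label{ex:scale}
We use an instance of \cite{LBBM2} with more goods. There are two groups of two leaves, and all weights are equal. In each group, one leaf values every good at $2$ and the other at $1$. Suppose that $\pi$ is M[opt]-WEF$c$ without rescaling. Within a group, the numbers of goods of the two leaves differ by at most $c$. A group with at most $m/2$ goods therefore has utility at most $3m/4+c/2$. It estimates the other bundle, less $c$ goods, at no less than $m-2c$. For $m>10c$ this is a contradiction. Thus no bound independent of $m$ holds in fixed units, even without efficiency.
\end{example}

\section{Multilevel Rounding Algorithm}\label{sec:rounding}

We first solve an abstract rounding problem. The input consists of
\begin{itemize}
\item a rooted forest of height at most $h$, so that all depths are smaller than $2^\ell$;
\item a set $E$ of \emph{variables}, partitioned into \emph{classes}, and a vector $y\in[0,1]^E$ summing to $1$ on each class;
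\item for each $e\in E$, a real vector $b_e$ indexed by the nodes, with $\sum_i|b_e(i)|\le1$.
\end{itemize}
Let $a_j(e)=\sum_{i\in\nodes_j}b_e(i)$. We want to select one variable in each class while nearly preserving $a_j\cdot y=\sum_ea_j(e)y_e$ at every node $j$.

\medskip
\noindent\textbf{Live nodes.} The algorithm moves a vector $z$, initially $y$. A variable is \emph{floating} if $0<z_e<1$, and only floating variables are ever changed. Let $\nu$ be their number. For a set $U$ of nodes, let
\[
\mu(U)=\sum_{e\text{ floating}}\ \sum_{i\in U}|b_e(i)|.
\]
This quantity is at most $\nu$ and never increases. A node $j$ is \emph{live} if $\mu(\nodes_j)>48\ell$. The parent of a live node is live, and a node that stops being live never becomes live again.

\medskip
\noindent\textbf{Segments and guards.} There may be too many live nodes to preserve all their sums. Each node therefore has a \emph{guard}, a nearby node whose sum is preserved in its place. A change of guard causes a bounded error. To limit the number of changes, each node has a \emph{grade} between $0$ and $\ell$, which increases with every change.

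A \emph{segment of rank $r$} is a downward path $I$ of $2^r$ nodes whose top has a depth divisible by $2^r$. Its \emph{side} is $S(I)=\nodes_{\mathrm{top}(I)}\setminus\nodes_{\mathrm{bottom}(I)}$. Let $\sigma(I)$ be the largest $\sigma\in\{1,\dots,r\}$ such that
\[
\mu(S(I))\le 44\cdot4^{\,r-\sigma},
\]
and let $\sigma(I)=0$ if there is none. The values $\mu(\nodes_j)$, $j\in I$, lie in an interval of length $\mu(S(I))$. Hence, if $\sigma(I)\ge1$, we can \emph{cut} $I$ into at most $4^{r-\sigma(I)}$ \emph{blocks} such that $|\mu(\nodes_j)-\mu(\nodes_{j'})|\le44$ whenever $j$ and $j'$ are in the same block. Cutting serves only to choose guards, and $I$ remains a single segment.

\medskip
\noindent\textbf{Algorithm.} The Multilevel Rounding Algorithm (\textbf{MRA}) maintains a partition of the nodes into segments. Its pseudocode is Algorithm~\ref{algo:mra}.

\begin{algorithm}[ht]\small
\caption{\small Multilevel Rounding Algorithm (MRA)}\label{algo:mra}
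\begin{algorithmic}[1]
\State $z\gets y$. Every node forms a segment, has grade $0$, and is its own guard.
\While{some variable is floating}
\State\label{line:merge} As long as possible, merge two segments $I,I'$ of the same rank $r$ such that the depth of $\mathrm{top}(I)$ is divisible by $2^{r+1}$ and $\mathrm{top}(I')$ is the only live child of $\mathrm{bottom}(I)$.
\For{each segment $I$ containing a node of grade smaller than $\sigma(I)$}
\State Cut $I$ and choose one node in each block.
\State Give each node of $I$ of grade smaller than $\sigma(I)$ the grade $\sigma(I)$, and make the chosen node of its block its guard.
\EndFor
\State\label{line:dir} Find $d\ne0$, supported on the floating variables and summing to $0$ on each class, such that $a_{j^*}\cdot d=0$ for the guard $j^*$ of every live node.
\State Move $z$ along $d$ until a floating variable reaches $0$ or $1$.
\EndWhile
\State\Return $z$
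\end{algorithmic}
\end{algorithm}

The next two lemmas show that the direction $d$ exists. Both refer to the state of the algorithm at Line~\ref{line:dir}. A segment is \emph{active} if its top is live.

\begin{lemma}\label{lem:segments}
There are fewer than $\nu/12$ active segments, and their sides are pairwise disjoint.
\end{lemma}

\begin{proof}
By the merging rule, a live child of a non-bottom node of a segment belongs to that segment. A downward path of live nodes can therefore leave a segment only at its bottom. Suppose that the sides of two active segments $I\ne I'$ meet. Then one top, say that of $I'$, descends from the other. It must descend from $\mathrm{bottom}(I)$, so $S(I')\subseteq\nodes_{\mathrm{bottom}(I)}$, a contradiction.

The active segments form a forest, in which the children of $I$ start at the live children of $\mathrm{bottom}(I)$. The tops of its childless segments are live and have disjoint subtrees, so there are fewer than $\nu/(48\ell)$ of them. Split this forest into maximal chains in which every segment but the last has exactly one child. Each chain ends at a childless or a branching segment, so there are fewer than $\nu/(24\ell)$ chains.

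It remains to show that a chain has at most $2\ell$ segments. Their depth ranges partition an interval $J\subseteq[0,2^\ell)$ of integers into dyadic intervals. After Line~\ref{line:merge}, no two parts are the two halves of a dyadic interval. Each part is then a maximal dyadic subinterval of $J$. Indeed, a larger one would be a union of several parts, and the shortest of these would have its other half among the parts. An interval has at most two maximal dyadic subintervals of each length. Thus there is either one part of length $2^\ell$ or at most $2\ell$ parts.
\end{proof}

\begin{lemma}\label{lem:guards}
The nodes of a segment $I$ have at most $3+\mu(S(I))/4$ distinct guards.
\end{lemma}

\begin{proof}
Let $r$ be the rank of $I$ and $\sigma=\sigma(I)$. The case $r=0$ is trivial. If $r\ge1$ and $\sigma=0$, then $\mu(S(I))>44\cdot4^{r-1}$, so $I$ has only $2^r\le\mu(S(I))/4$ nodes.

Let $\sigma\ge1$. Every node of $I$ has a grade $\sigma'\ge\sigma$. It received its guard when a past or present segment $I'\subseteq I$ was cut with $\sigma(I')=\sigma'$. Each pair $(I',\sigma')$ gives at most one cut, since afterwards all nodes of $I'$ have grade at least $\sigma'$. There are $2^{r-r'}$ such segments $I'$ of rank $r'$. The number of guards is therefore at most
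\[
\sum_{\sigma'\ge\sigma}\ \sum_{r'\le r}2^{\,r-r'}4^{\,r'-\sigma'}\ \le\ \frac83\,4^{\,r-\sigma}.
\]
If $\sigma=r$, this is less than $3$. Otherwise $\mu(S(I))>44\cdot4^{r-\sigma-1}=11\cdot4^{r-\sigma}$ by the maximality of $\sigma$, and the bound is less than $\mu(S(I))/4$.
\end{proof}

\begin{theorem}\label{thm:mra}
\textbf{MRA} returns a vector $z\in\{0,1\}^E$ summing to $1$ on each class such that $|a_j\cdot(z-y)|\le92\,\ell$ for every node $j$. It runs in polynomial time on rational input.
\end{theorem}

\begin{proof}
Every live node lies in an active segment. By Lemmas~\ref{lem:segments} and~\ref{lem:guards}, the live nodes have fewer than $3\nu/12+\nu/4=\nu/2$ guards. A class with a floating variable has at least two, so the classes impose at most $\nu/2$ nontrivial equations. Line~\ref{line:dir} thus has fewer equations than unknowns, and $d$ exists. There are at most $|E|$ iterations. Taking $d$ integral and of polynomial size, each iteration multiplies the common denominator of $z$ by an entry of $d$, so the running time is polynomial.

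Fix a node $j$. While $j$ is live with grade $0$, the sum $a_j\cdot z$ is constant. Consider the period in which it is live with a given positive grade, and let $j^*$ be its guard. The sum $a_{j^*}\cdot z$ is constant during this period. The sets $\nodes_j$ and $\nodes_{j^*}$ are nested, so at its start
\[
\sum_{e\text{ floating}}|a_j(e)-a_{j^*}(e)|\le|\mu(\nodes_j)-\mu(\nodes_{j^*})|\le44 .
\]
Hence $a_j\cdot z$ changes by at most $44$ over the period. There are at most $\ell$ positive grades. Once $j$ is not live, the remaining change is at most $\mu(\nodes_j)\le48\ell$. The total is at most $92\ell$.
\end{proof}

\section{Fair and Efficient Multilevel Allocations}\label{sec:main}

Theorem~\ref{thm:mra} can preserve the price of every bundle up to $O(\ell)$ times the largest price. This is not enough, since an excess must be removed using goods of the envied bundle, and a shortfall cannot be excused at all. We therefore give each node its own price scale, and aim for a price that its bundle is sure to reach.

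\medskip
\noindent\textbf{Cutoffs and discounted prices.} Fix an integer $D\ge1$, positive prices $p$ and a fractional allocation $y$. For a node $j$ and $q\ge0$, let
\[
P_j(q)=\sum_gy_{jg}\min\{p_g,q\}.
\]
A \emph{cutoff} of $j$ is a maximizer over $q\geq0$ of the concave function $P_j(q)-2Dq$. Write $y_j(p>q)$ for the sum of $y_{jg}$ over the goods with $p_g>q$, and similarly for other conditions. By considering one-sided derivatives, $q$ is a cutoff if and only if
\begin{equation}\label{eq:cutoff}
y_j(p>q)\le2D\quad\text{and, when }q>0,\quad y_j(p\ge q)\ge2D .
\end{equation}
A \emph{cutoff vector} assigns a cutoff $q_j$ to each node, with no cutoff exceeding that of the parent. The smallest cutoffs form such a vector, since $y_{jg}$ can only grow towards the root. The \emph{discounted price} of $j$ is
\begin{equation}\label{eq:phi}
\varphi_j=P_j(q_j)-Dq_j .
\end{equation}

We state the next proposition for $\tau$ hierarchies on the same leaves. Only $\tau=1$ is needed before Section~\ref{sec:poly}. When a set has fewer than $c$ goods, its ``$c$ most expensive goods'' are all of them.

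\begin{proposition}\label{prop:round}
Consider $\tau$ hierarchies of height at most $h$ on the same leaves, and let $D=\tau\, c(h)/3$. Given positive prices, a fractional allocation $y$ and a cutoff vector for each hierarchy, some allocation $\pi$ rounds $y$ and satisfies
\[
p(\pi(j)\setminus R_j)\ \le\ \varphi_j\ \le\ p(\pi(j))
\]
for every non-root node $j$, where $R_j$ consists of the $3D$ most expensive goods of $\pi(j)$. On rational input, $\pi$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
For $y_{jg}>0$, let $\alpha_j(g)$ be the point of $[0,1]$ closest to
\[
\frac{2D-y_j(p>p_g)}{y_j(p=p_g)} .
\]
Thus $\alpha_j$ marks the $2D$ most expensive units of the fractional bundle of $j$, and $\sum_gy_{jg}\alpha_j(g)=\min\{2D,\sum_gy_{jg}\}$. Let $\beta_j(g)=\min\{1,p_g/q_j\}$, with $\beta_j(g)=1$ if $q_j=0$. By \eqref{eq:cutoff}, $\alpha_j(g)=1$ if $p_g>q_j$, and $\alpha_j(g)=0$ if $p_g<q_j$. It follows that $\alpha_j\le\beta_j$ and
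\begin{equation}\label{eq:ident}
\begin{gathered}
q_j\beta_j(g)=\min\{p_g,q_j\},\qquad
q_j\big(\beta_j(g)-\alpha_j(g)\big)=(1-\alpha_j(g))\,p_g,\\
q_j\sum_gy_{jg}\alpha_j(g)=2Dq_j .
\end{gathered}
\end{equation}
For a function $f$ on goods, let $\delta_j(f)=\sum_{g\in\pi(j)}f(g)-\sum_gy_{jg}f(g)$. We will round $y$ so that, for every non-root node $j$,
\begin{equation}\label{eq:three}
\delta_j(\alpha_j)\le D,\qquad \delta_j(\beta_j-\alpha_j)\le D,\qquad \delta_j(\beta_j)\ge-D .
\end{equation}

These inequalities suffice. By the third one, $p(\pi(j))\ge q_j\sum_{g\in\pi(j)}\beta_j(g)\ge P_j(q_j)-Dq_j=\varphi_j$. By the first one, the numbers $\alpha_j(g)\in[0,1]$, $g\in\pi(j)$, sum to at most $3D$, so $\sum_{g\in\pi(j)}\alpha_j(g)p_g\le p(R_j)$. The second one and \eqref{eq:ident} then give
\[
p(\pi(j)\setminus R_j)\le q_j\sum_{g\in\pi(j)}\big(\beta_j(g)-\alpha_j(g)\big)\le P_j(q_j)-2Dq_j+Dq_j=\varphi_j .
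\]

To obtain \eqref{eq:three}, take as variables the pairs $e=(x,g)$ with $y_{xg}>0$, with one class for each good. There are two cases, according to the value of $c(h)$.

\emph{Case $D=736\tau\ell$.} Along the path from $x$ up to a root, both $\alpha_j(g)$ and $\beta_j(g)$ are nonincreasing, because fractional bundles and cutoffs grow. Form a forest with two copies of each hierarchy. In the first copy, set $b_e(x)=\alpha_x(g)$. For each proper ancestor $j$ of $x$, set $b_e(j)=\alpha_j(g)-\alpha_{j'}(g)$, where $j'$ is the child of $j$ on the path to $x$. All other entries are $0$. Then $a_j(e)=\alpha_j(g)$ if $x\in\leaves(j)$, and $a_j(e)=0$ otherwise. By monotonicity, the absolute values of these entries sum to at most $2$. Do the same with $\beta$ in the second copy. Theorem~\ref{thm:mra}, applied to the vectors $b_e/(4\tau)$, bounds $|\delta_j(\alpha_j)|$ and $|\delta_j(\beta_j)|$ by $368\tau\ell=D/2$. This gives \eqref{eq:three}.

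\emph{Case $D=2\tau h$.} We move a vector $z$ as before, following \cite{BF,KLRTVV}. Each inequality in \eqref{eq:three} concerns a linear form $a\cdot z$ with $a\ge0$. Define its \emph{risk} as $\sum_{e\text{ floating}}a(e)(1-z_e)$ for an upper bound, and as $\sum_{e\text{ floating}}a(e)z_e$ for a lower bound. Keep the form constant until its risk is at most $D$ for the first time, and then release it. Its inequality will hold whatever happens next. The coefficients of a variable sum to at most $\tau h$ over the upper bounds, and likewise over the lower bounds. The risks therefore sum to at most $\tau h\nu$, so fewer than $\nu/2$ forms are being kept constant. Together with the classes, they leave a direction in which to move, as in the proof of Theorem~\ref{thm:mra}.
\end{proof}

\noindent\textbf{Choosing the rescaling.} We would now like siblings to have discounted prices proportional to their weights. Zero utilities may prevent this, but only in cases where there is no envy.

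\begin{proposition}\label{prop:fixed}
For every hierarchy and every $D\ge1$, there are a rescaling $\lambda$, a fractional allocation $y$ supported by it, and a cutoff vector for $y$ and the prices of $\lambda$, with the following property. If $j,k$ are siblings and $\varphi_j/w_j<\varphi_k/w_k$, then $u_x(g)=0$ whenever $x\in\leaves(j)$ and $y_{kg}>0$.
\end{proposition}

\begin{proof}
Let $\Lambda$ exceed the ratio between the largest and the smallest positive value $u_x(g)$. Put $M_d=n^{h-d}$. Give each node $j$ of depth $d\ge1$ a variable $\theta_j\in[0,(n-1)M_d]$. Define $\lambda_x$ by letting $\log_\Lambda\lambda_x$ be the sum of the $\theta_j$ on the path from the root to $x$. The prices depend continuously on $\theta$. Let $\bar p$ be their largest possible value.

The triples $(\theta,y,q)$, where $y$ is a fractional allocation and $q\in[0,\bar p]^{\nodes}$, form a compact convex set. Formula \eqref{eq:phi} defines each $\varphi_j$ as a continuous function on this set. Map a triple to the set of all $(\theta',y',q')$ such that
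\begin{enumerate}
\item $y'$ is supported by the rescaling given by $\theta$;
\item $q'$ is a cutoff vector for $y$ and the prices given by $\theta$;
\item $\theta'_j\ge\theta'_k+M_d$ for all siblings $j,k$ of depth $d$ with $\varphi_j/w_j<\varphi_k/w_k$ at $(\theta,y,q)$.
\end{enumerate}
This set is convex. It is also nonempty: cutoffs are at most $\bar p$ by \eqref{eq:cutoff}, and we may let $\theta'_j$ be $M_d$ times the number of siblings $k$ with $\varphi_k/w_k>\varphi_j/w_j$. The graph of the map is closed. Indeed, conditions 1 and 2 require maximizing continuous functions and satisfying weak inequalities, and a strict inequality in condition 3 that holds at a triple also holds near it. By Kakutani's theorem, there is a fixed point $(\theta,y,q)$.

Suppose that $\varphi_j/w_j<\varphi_k/w_k$ at this point, for siblings of depth $d$. Since $\sum_{d'=d+1}^h(n-1)M_{d'}=M_d-1$, condition 3 yields
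\begin{equation}\label{eq:gap}
\lambda_x\ge\Lambda\lambda_{x'}\qquad\text{for all }x\in\leaves(j),\ x'\in\leaves(k).
\end{equation}
If $u_x(g)>0$ for some $x\in\leaves(j)$, then $\lambda_xu_x(g)>\lambda_{x'}u_{x'}(g)$ for all $x'\in\leaves(k)$, and so $y_{kg}=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider a hierarchy of height $h$ with arbitrary positive weights, whose leaves have nonnegative additive utilities. There is an allocation that is fPO and multilevel WEF$c$ for
\[
c=c(h)=\min\{6h,\ 2208\lceil\log_2(h+1)\rceil\}.
\]
Moreover, for some rescaling $\lambda$, it is both multilevel utilitarian optimal and M[opt]-WEF$c$ w.r.t.\ $v^\lambda$, and the goods removed depend only on the envied node.
\end{theorem}

\begin{proof}
Let $D=c(h)/3$. Take $\lambda$, $y$ and the cutoffs from Proposition~\ref{prop:fixed}, and round $y$ to $\pi$ by Proposition~\ref{prop:round}. Then $\lambda$ supports $\pi$, which gives both efficiency claims. Let $j,k$ be siblings. If $\varphi_j/w_j<\varphi_k/w_k$, then $\hat v^\lambda_j(\pi(k))=0$ by Proposition~\ref{prop:fixed}. Otherwise, by \eqref{eq:prices},
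\[
\frac{v^\lambda_j(\pi)}{w_j}=\frac{p(\pi(j))}{w_j}\ge\frac{\varphi_j}{w_j}\ge\frac{\varphi_k}{w_k}\ge\frac{p(\pi(k)\setminus R_k)}{w_k}\ge\frac{\hat v^\lambda_j(\pi(k)\setminus R_k)}{w_k}.
\]
As $|R_k|\le3D=c(h)$, the allocation is M[opt]-WEF$c$ w.r.t.\ $v^\lambda$. Lemma~\ref{lem:implies} concludes the proof.
\end{proof}

\section{One Good Is Not Enough}\label{sec:lower}

With two levels, Theorem~\ref{thm:main} bounds all envy by twelve goods. One might hope to keep EF1 for the individuals, at the cost of a larger constant for the groups. This is impossible, because EF1 and fPO can force a long chain of agents to round in the same direction.

\begin{theorem}\label{thm:lower}
For every integer $c\ge1$, there is an instance with two groups of $220c$ leaves, equal weights and positive additive utilities, with the following property. In every fPO allocation that is EF1 inside each group, one group envies the other even after any $c$ goods are removed. In fact, each of its members strictly prefers what remains of the other group's bundle to the entire bundle of its own group. In particular, an allocation that is fPO and multilevel WEF1 need not exist at height two.
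\end{theorem}

\begin{proof}
Let $s=20c$, and call the groups $A$ and $B$. There are $2s$ \emph{path leaves} $x_1,\dots,x_{2s}$, which belong to $A$ for odd indices and to $B$ for even ones. Each group also has $10s$ \emph{ordinary} leaves. Every good $g$ has a size $\sz(g)$, and sizes are additive. There are
\begin{itemize}
\item \emph{large} goods $g_0,\dots,g_{2s}$, of size $120$ for even indices and $160$ for odd ones;
\item two \emph{medium} goods $f_1$ and $f_{2s}$, of size $40$;
\item $800s$ \emph{small} goods, of size $1$.
\end{itemize}
Let $u_x(g)=(1-\varepsilon)^{d(x,g)}\sz(g)$, with the following exponents. A path leaf $x_i$ has exponent $0$ for $g_{i-1}$, for $g_i$, and for $f_i$ if it exists, and exponent $3$ for all other goods. An ordinary leaf has exponent $0$ for $g_0$, $g_{2s}$ and the small goods, exponent $1$ for the medium goods, and exponent $2$ for $g_1,\dots,g_{2s-1}$. Choose $\varepsilon>0$ so small that $\sz(S)-1<u_x(S)\le\sz(S)$ for all $x$ and $S$.

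Let $\pi$ be fPO and EF1 inside each group. Since sizes are integers, any two leaves $x,x'$ of the same group with $\pi(x')\neq\emptyset$ satisfy
\begin{equation}\label{eq:size}
\sz(\pi(x))\ \ge\ \sz(\pi(x'))-\max_{g\in\pi(x')}\sz(g).
\end{equation}
Let $\lambda$ support $\pi$, normalized so that its maximum over the ordinary leaves is $1$. We show that the sizes of $\pi(A)$ and $\pi(B)$ differ by at least $10s$.

\emph{Step 1: no leaf holds two large goods.} There are $2s+3\le3s$ goods that are not small. In each group, at least $7s$ leaves hold none of them, and one of these leaves has a bundle of size at most $800/7<120$. Now apply \eqref{eq:size}.

\emph{Step 2: $\lambda_x\le1$ for every leaf.} Otherwise, let $x_a,\dots,x_b$ be a maximal run of consecutive path leaves at which $\lambda$ attains its overall maximum. Only leaves of this run attain the prices of $g_{a-1},\dots,g_b$. One of them holds two large goods, contradicting Step 1. Since every price satisfies $p_g\ge(1-\varepsilon)^2\sz(g)$, it follows that path leaves hold only goods for which their exponent is $0$.

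\emph{Step 3: we may assume that no bundle is empty.} If a leaf holds nothing, then by \eqref{eq:size} each leaf of its group holds at most one good. The goods that are not small have total size $280s+200$. This group thus has size at most $291s+200$, while the other has size at least $789s$. The difference exceeds $10s$.

\emph{Step 4: all path leaves round in the same direction.} Each $x_i$ with $2\le i\le2s-1$ now holds exactly one good, either $g_{i-1}$ or $g_i$. Exactly one good $g_a$ among $g_1,\dots,g_{2s-1}$ is held by none of them, and $x_i$ holds $g_{i-1}$ for $2\le i\le a$. Reversing the path is a symmetry of the instance that exchanges the groups and replaces $a$ by $2s-a$. We may therefore assume $a\ge2$.

Then $x_1$ holds $g_0$ or $f_1$, so $\lambda_{x_1}\ge1-\varepsilon$. Whenever $x_i$ holds $g_{i-1}$ with $i\geq2$, we have $\lambda_{x_i}\ge\lambda_{x_{i-1}}$. Hence $\lambda_{x_a}\ge1-\varepsilon$, and no ordinary leaf attains the price of $g_a$. This good must go to $x_{a+1}$, which is possible only if $a=2s-1$. Thus $x_i$ holds $g_{i-1}$ for all $i\ge2$, and $\lambda_{x_1}\le\dots\le\lambda_{x_{2s}}$. In particular, $B$ holds all $s$ goods of size $160$.

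\emph{Step 5: $B$ holds at least $390s$ small goods.} If $x_1$ does not hold $g_0$, its bundle is $\{f_1\}$. By \eqref{eq:size}, each ordinary leaf of $A$ holds at most $41$ small goods, so $A$ holds at most $410s$ of them. If $x_1$ holds $g_0$, then $\lambda_{x_1}=\lambda_{x_{2s}}=1$, so $x_1$ holds $f_1$, and $x_{2s}$ holds both $f_{2s}$ and $g_{2s-1}$. By \eqref{eq:size}, every bundle in $B$ has size at least $40$. Apart from $g_{2s}$, ordinary leaves hold only small goods. Hence $B$ holds at least $40(10s-1)\ge390s$ of them.

Steps 4 and 5 give
\[
\sz(\pi(B))-\sz(\pi(A))\ge(160s+390s)-\big(120(s+1)+80+410s\big)=20s-200\ge10s .
\]

In all cases, name the groups so that $B$ has the larger size. Let $S$ be $\pi(B)$ less any $c$ goods, which have total size at most $160c=8s$. Every $x\in\leaves(A)$ has $u_x(S)>\sz(S)-1\geq\sz(\pi(A))\ge u_x(\pi(A))$. Giving $x$ the fraction $\sz(\pi(x))/\sz(\pi(A))$ of $S$ is therefore a Pareto improvement for $A$. If $\pi(A)$ is empty, any division of $S$ is one.
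\end{proof}

Linear growth is the worst possible behavior here. For positive integer utilities, some supported allocation is EF1 between all leaves with respect to its prices \cite{BKV,GM}. Summing these inequalities shows that one good per member removes all envy between two groups of equal size and weight.

\section{Polynomial Time and Overlapping Hierarchies}\label{sec:poly}

The fixed point can be avoided if the envious node may also add copies of a few goods to its own bundle, in the spirit of \cite{BK}. We can then handle agents that are classified in several ways at once, for instance by territory and by social category. This is a case of the acyclic structures suggested in \cite{LBBM1}.

\medskip
\noindent\textbf{Entitlements.} Consider $\tau$ hierarchies on the same leaves. Each leaf has an entitlement $W_x>0$, and $W_j=\sum_{x\in\leaves(j)}W_x$. A single weighted hierarchy fits this description: normalize the weights to sum to $1$ among siblings, and multiply them along the path to each leaf. The $W_j$ of siblings are then proportional to their weights.

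\begin{definition}[WEF$^{\pm}c$ w.r.t.\ $v^\lambda$]
An allocation $\pi$ is \emph{WEF$^{\pm}c$ w.r.t.\ $v^\lambda$} if, for any two non-root nodes $j,k$ of any of the hierarchies, there are sets $Q\subseteq\items$ and $R\subseteq\pi(k)$, each of at most $c$ goods, such that
\[
\frac{v^\lambda_j(\pi)+\hat v^\lambda_j(Q)}{W_j}\ \ge\ \frac{\hat v^\lambda_j(\pi(k)\setminus R)}{W_k}.
\]
\end{definition}

The nodes need not be siblings, and $Q$ may contain goods that $j$ already holds.

\begin{theorem}\label{thm:poly}
Consider $\tau$ hierarchies of height at most $h$, with rational entitlements and nonnegative rational additive utilities, where every leaf values some good. One can compute in polynomial time an fPO allocation and a rescaling $\lambda$ supporting it, such that the allocation is WEF$^{\pm}c$ w.r.t.\ $v^\lambda$ for $c=\tau\,c(h)$.
\end{theorem}

\begin{proof}
An equilibrium of the linear Fisher market with budgets $W_x$ can be computed in polynomial time \cite{DPSV}. It consists of positive prices $p$ and a fractional allocation $y$ in which each leaf $x$ spends exactly $W_x$, and only on goods that maximize $u_x(g)/p_g$. Let $1/\lambda_x$ be this maximum. Then $\lambda$ supports $y$, and $p$ is its price vector. Apply Proposition~\ref{prop:round} with the smallest cutoffs. The resulting allocation $\pi$ is supported by $\lambda$, and for all $j,k$,
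\[
\hat v^\lambda_j(\pi(k)\setminus R_k)\le\varphi_k\le P_k(q_k)\le W_k .
\]
Let $Q_j$ consist of the $2D$ most expensive goods with $y_{jg}>0$, so that $\hat v^\lambda_j(Q_j)=p(Q_j)$. The numbers $y_{jg}\alpha_j(g)\in[0,1]$ sum to at most $2D$. By \eqref{eq:ident},
\[
p(Q_j)\ge\sum_gy_{jg}\alpha_j(g)p_g=W_j-P_j(q_j)+2Dq_j\ge W_j-\varphi_j .
\]
Since $v_j^\lambda(\pi)\ge\varphi_j$, we get $v^\lambda_j(\pi)+\hat v^\lambda_j(Q_j)\ge W_j$, which concludes the proof.
\end{proof}

The logarithm in Theorem~\ref{thm:poly}, and hence in Theorem~\ref{thm:mra}, is necessary. This follows from the three permutations of Newman, Neiman and Nikolov \cite{NNN} (see also \cite{Franks}). We include their induction, since we need it for arbitrary odd integers.

\begin{theorem}\label{thm:three}
For every $\kappa\ge1$, there is an instance with three hierarchies of height $h=3^\kappa$ and identical goods in which no allocation is WEF$^{\pm}c$, for any rescaling, unless $c\ge(\kappa+2)/30$.
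\end{theorem}

\begin{proof}
Define three orderings of a set $X$ of $3^\kappa$ elements recursively. Split $X$ into equal parts $X_1,X_2,X_3$, and list them as $X_1X_2X_3$, as $X_2X_3X_1$ and as $X_3X_1X_2$. The $i$th ordering uses the $i$th ordering inside each part.

Let $\chi$ assign an odd integer to each element, and extend it additively to sets. Let $F(X)$ be the sum, over the three orderings, of the largest value of $\chi$ on a possibly empty prefix. With $\Delta=\chi(X)$, we claim that
\begin{equation}\label{eq:nnn}
F(X)\ge\kappa+2+\min\{\Delta,2\Delta\}.
\end{equation}
For $\kappa=0$, this follows from $F(X)=3\max\{\Delta,0\}$ and $\Delta\ne0$. For $\kappa\ge1$, let $\Delta_b=\chi(X_b)$, with indices modulo $3$. Prefixes ending in $X_b$ give $F(X)\ge F(X_b)+2\Delta_{b-1}+\Delta_{b+1}$. The $\Delta_b$ are odd, so two of them have the same sign. If $\Delta_{b-1},\Delta_b>0$, induction gives $F(X)\ge\kappa+1+\Delta+\Delta_{b-1}$. If $\Delta_b,\Delta_{b+1}<0$, it gives $F(X)\ge\kappa+1+2\Delta-\Delta_{b+1}$. Both imply \eqref{eq:nnn}.

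The leaves of the instance are $X\cup X'$, where $|X'|=|X|=h$, and all have entitlement $1$. There are $h$ goods, each worth $1$ to everyone. In the $i$th hierarchy, the root has two children. One is the parent of the leaves in $X'$. The other is the root of a comb in which every nonempty prefix of the $i$th ordering is the leaf set of a node.

For any rescaling, WEF$^{\pm}c$ implies $(|\pi(j)|+c)/W_j\ge(|\pi(k)|-c)/W_k$, after dividing by $\max_{x\in\leaves(j)}\lambda_x$. Comparing $X$ and $X'$ in both directions shows that $X'$ holds $h/2$ goods, up to an error of $c$. Comparing a prefix $U$ with $X'$ then shows that $U$ holds $|U|/2$ goods, up to an error of $3c$. For $\chi(x)=2|\pi(x)|-1$, every prefix thus satisfies $|\chi(U)|\le6c$. By \eqref{eq:nnn}, $18c\ge\kappa+2-12c$.
\end{proof}

\section{Future Work}

We have shown that, for additive utilities, efficiency is compatible with weighted envy-freeness at all levels of a hierarchy, up to a number of goods that is at most logarithmic in its height. Several questions remain open.

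The first is the exact number of goods needed in Theorem~\ref{thm:main}. For a single hierarchy, we only know that one good is not enough and that $c(h)$ goods are. Theorem~\ref{thm:three} uses three hierarchies and compares nodes that are not siblings, so it does not exclude a universal constant. The second concerns computation, since we have no polynomial-time algorithm for the fixed point of Proposition~\ref{prop:fixed}. Finally, Theorem~\ref{thm:lower} relies on fractional Pareto optimality. We do not know whether multilevel WEF1 is always compatible with Pareto optimality among integral allocations.

\appendix

\section{Extension to Chores and Mixed Items}\label{app:chores}

\noindent\textbf{Utilities.} We now allow arbitrary real values $u_x(g)$. All items must be allocated. Prices, $v^\lambda$ and $\hat v^\lambda$ are defined by the same formulas, and \eqref{eq:prices} still holds. Let $\items^+$ be the set of items that some leaf values positively, and $\items^-$ the set of items that every leaf values negatively. For every rescaling, prices are positive on $\items^+$, negative on $\items^-$, and zero elsewhere.

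\begin{theorem}\label{thm:mixed}
Consider a hierarchy of height $h$ with arbitrary positive weights and real additive utilities. There are an fPO allocation $\pi$, a rescaling $\lambda$ supporting it, and sets $R_j\subseteq\pi(j)\cap\items^+$ and $C_j\subseteq\pi(j)\cap\items^-$ of at most $c(h)$ items each, such that all siblings $j,k$ satisfy
\[
\frac1{w_j}\sum_{x\in\leaves(j)}\lambda_xu_x(\pi(x)\setminus C_j)\ \ge\ \frac{\hat v^\lambda_j(\pi(k)\setminus R_k)}{w_k}.
\]
If all utilities are nonpositive, then $R_k=\emptyset$, and envy disappears once the envious node drops at most $c(h)$ of its own chores.
\end{theorem}

\begin{proof}
Let $D=c(h)/3$. Define cutoffs and discounted prices separately on $\items^+$ and on $\items^-$, using the prices $|p_g|$. Call the discounted prices $\varphi^+_j$ and $\varphi^-_j$, and set $\varphi_j=\varphi^+_j-\varphi^-_j$. Repeat the fixed-point argument of Proposition~\ref{prop:fixed} with two cutoff vectors, taking $\Lambda$ larger than the ratio between any two nonzero values $|u_x(g)|$. It uses only the continuity of $\varphi_j$. We obtain a supported fractional allocation $y$ such that \eqref{eq:gap} holds for all siblings with $\varphi_j/w_j<\varphi_k/w_k$.

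Round $y$ on $\items^+$ and on $\items^-$ separately by Proposition~\ref{prop:round}. Let $R_j$ and $C_j$ be the respective sets of removed items. Give each remaining item $g$ to a leaf $x$ with $y_{xg}>0$. Then $\lambda$ supports $\pi$, and
\[
p(\pi(j)\setminus R_j)\ \le\ \varphi^+_j-\varphi^-_j\ \le\ p(\pi(j)\setminus C_j)
\]
for every non-root node $j$. The left-hand side of the inequality in the theorem equals $p(\pi(j)\setminus C_j)/w_j$. If $\varphi_j/w_j\ge\varphi_k/w_k$, we conclude as in Theorem~\ref{thm:main}.

Otherwise, \eqref{eq:gap} holds. For $g\in\items^-$, it gives $\lambda_xu_x(g)<\lambda_{x'}u_{x'}(g)$ for all $x\in\leaves(j)$ and $x'\in\leaves(k)$. Hence $j$ holds no item of negative price, and the left-hand side is nonnegative. As before, no leaf of $j$ values an item of $\pi(k)$ positively, so the right-hand side is nonpositive.
\end{proof}

\end{document}
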